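\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{times,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bS}{\mathbf S}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cond}[thm]{Condition}

\title{Estimating the Mixing Coefficients of Slowly Mixing Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the coefficient $\beta(m)$ of a real-valued stationary Markov process from one sample-path $X_0,\dots,X_n$, when the density of $(X_0,X_m)$ lies in $B^s_{1,\infty}(\R^2)$. Gr\"unew\"alder and Khaleghi obtained the rate $\log(n)n^{-[s]/(2[s]+2)}$, where $[s]$ is the largest integer below $s$, given $s$ and a geometric bound on the mixing coefficients. We remove the mixing assumption and show that the cost of dependence is additive. If a moment of order greater than two is finite, then for fixed $m$ our estimator has expected error $\mathcal O((n\log n)^{-s/(2s+2)}+\omega_n)$, where $\omega_n$ is a bound on the error of a single ergodic average. The estimator uses no information on mixing and adapts to $s$. Matching lower bounds show that the minimax risk has order $(n\log n)^{-s/(2s+2)}+(1+\gamma n)^{-1/2}$ when $\beta(k)\le\eta e^{-\gamma k}$, uniformly as $\gamma\to0$, and order $(n\log n)^{-s/(2s+2)}+n^{-a/(1+a)}$ when $\beta(k)\le\eta k^{-a}$, for every $a>0$. For $a<s/(s+1)$ this is polynomially smaller than the risk of estimating even the marginal density.
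\end{abstract}

\noindent{\it Keywords:} $\beta$-mixing, Markov process, long-range dependence, minimax rate, adaptation

\section{Introduction}\label{sec:intro}
Statistical guarantees for time-series are usually expressed through mixing coefficients, and one would like to read these off the data. There is a circularity in this plan, since the accuracy of an estimate depends on the dependence that it is meant to measure. For real-valued Markov processes, Gr\"unew\"alder and Khaleghi \cite{GK} break the circle by assuming a known geometric bound on the coefficients. They thin the sample until it is nearly independent and then estimate densities.

In this paper we determine how much the unknown dependence costs. At a fixed lag it has no effect on the rate until mixing is very slow, well past the point where the coefficients cease to be summable. We first fix the terminology.

\textbf{$\beta$-mixing coefficients.}
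Let $(X_t)$ be a stationary Markov process with marginal law $P_0$ and $k$-step kernel $P^k$. Its $\beta$-mixing coefficient at lag $k\ge1$ equals the total variation distance between the law of $(X_0,X_k)$ and $P_0\otimes P_0$, that is,
\[
\beta(k)=\E\|P^k(X_0,\cdot)-P_0\|_{\rm TV};
\]
see \cite{Bradley}. This sequence is non-increasing, and we set $\beta(0)=1$.

\textbf{Geometric and slower mixing.}
A geometrically ergodic process satisfies $\beta(k)\le\eta e^{-\gamma k}$ for some $\eta,\gamma>0$. We allow any decay, and summarize it by
\begin{equation}\label{eq:omega}
\omega_n:=\min_{1\le k\le n}\Big\{\beta(k)+\Big(\frac1n\sum_{j=0}^{k-1}\beta(j)\Big)^{1/2}\Big\}.
\end{equation}
Up to a constant, $\omega_n$ bounds the expected error of the sample mean of one function with values in $[0,1]$. It tends to zero whenever $\beta(k)$ does.

\textbf{Overview of the main results.}
Suppose that the density of $(X_0,X_m)$ lies in $B^s_{1,\infty}(\R^2)$. The main theorem of \cite{GK} assumes $s>1$, moments of order $\lceil s\rceil$, and known $s,\eta,\gamma$. For $m\lesssim(\log n)/\gamma$ it gives an expected error of order $\log(n)n^{-[s]/(2[s]+2)}$, where $[s]=\lceil s\rceil-1$. A bound with one more logarithm holds outside an event of probability $\mathcal O(n^{-[s]/(2[s]+2)})$.

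Theorem~\ref{thm:main} requires $s>0$ and a moment of order $q>2$, and makes no mixing assumption. It gives
\begin{equation}\label{eq:intro}
\E|\hat\beta_n(m)-\beta(m)|\lesssim (N\log N)^{-\frac{s}{2s+2}}+\omega_n,\qquad N=\Big\lfloor\frac{n}{2m}\Big\rfloor,
\end{equation}
with a constant that depends neither on $m$ nor on the mixing coefficients. Under geometric ergodicity the error is of the order of the first term with probability $1-n^{-u}$, for any fixed $u$.

Theorem~\ref{thm:kde} concerns the kernel estimator of \cite{GK}, computed from all pairs $(X_t,X_{t+m})$ without thinning. It satisfies \eqref{eq:intro} up to a logarithmic factor in the first term, and needs only two moments. It therefore improves the exponent of \cite{GK} in every case covered there; for $s=2$ the exponent rises from $1/4$ to $1/3$. It also confirms the conjecture of \cite{GK} that consistency does not require gaps between the pairs.

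Theorem~\ref{thm:lower} shows that for fixed $m$ both terms of \eqref{eq:intro} are sharp up to constants, under geometric and under polynomial mixing. In particular, if $\beta(k)\le\eta k^{-a}$, the rate is the same as under geometric mixing exactly when $a>s/(s+2)$.

The usual analysis bounds the error in $\beta(m)$ by the $L_1$ errors of density estimates. By Proposition~\ref{prop:density}, no such argument can give \eqref{eq:intro}. A slowly mixing path may badly misrepresent the marginal law. We show, by reading the path both forwards and backwards, that this distortion moves $\beta(m)$ no more than it moves an ergodic average.

\textbf{Related literature.}
Histogram estimators of $\beta$-mixing coefficients appear in \cite{MSS}, and consistent estimators for stationary ergodic processes in \cite{KL}. On countable state-spaces, Wolfer and Alquier \cite{WA} analyze plug-in estimators, including under sub-geometric mixing, and use them to estimate the average mixing time. In the uniformly ergodic case their sample size is the product of the mixing time and an effective support size. Judd and Esposito \cite{JE} prove that this product is nearly necessary. Their lags are comparable to the mixing time, so this is compatible with the role of $m$ in \eqref{eq:intro}. Our first lower-bound construction is a continuous relative of their delayed-register and checkerboard chains. Mixing-free bounds for the transition kernel itself, under suitable losses, are given in \cite{Sart,BKW}. Deb and Mukherjee \cite{DM} show that i.i.d.\ rates for empirical processes over rich classes can survive long-range dependence.

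The logarithmic gain in \eqref{eq:intro} comes from the theory of non-smooth functionals with independent noise. Trigonometric bias correction and moment matching are due to Lepski, Nemirovski and Spokoiny \cite{LNS}; see also \cite{CL,JHW}. Han, Jiao and Mukherjee \cite{HJM} found the sharp adaptive rate for the $L_1$ norm over Besov balls in white noise. We follow them in using priors with a small absolute moment and a form of Lepski's method. To carry these ideas over to a dependent path we use the soft local times of Popov and Teixeira \cite{PT}, which were applied to compare Markov and i.i.d.\ samples in \cite{BGP}. The use of both directions of time is in the spirit of \cite{LZ}.

\textbf{Organization.}
Sections~\ref{sec:pre} and~\ref{sec:prob} set up the notation and the problem. The estimators and the theorems are in Section~\ref{sec:res}. Section~\ref{sec:disc} discusses what remains open, and Section~\ref{sec:proofs} contains the proofs.

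\section{Preliminaries}\label{sec:pre}
We write $(g\otimes g')(x,y)=g(x)g'(y)$, and $\nu(g)=\int g\,d\nu$ for a measure $\nu$. The letter $Q$ ranges over the unit squares $[i,i+1)\times[i',i'+1)$ with $i,i'\in\mathbb Z$. Positive constants $c,C$ may change from line to line.

\textbf{Besov spaces.}
For $s>0$ and $\Delta_tf=f(\cdot+t)-f$, the norm of $B^s_{1,\infty}(\R^2)$ is
\[
\|f\|_{B^s_{1,\infty}}=\|f\|_1+\sup_{t\ne0}|t|^{-s}\|\Delta_t^{\lfloor s\rfloor+1}f\|_1 .
\]

\textbf{Smoothing operators.}
Fix an integer $\ell>s$. Let $V_j$ consist of the functions that are polynomials of degree less than $\ell$ on each interval $[i2^{-j},(i+1)2^{-j})$. Let $S_j$ be the orthogonal projection onto $V_j$, taken interval by interval, and let $\Gamma_j(z,z')$ be the kernel of $\bS_j=S_j\otimes S_j$. This kernel vanishes unless $z,z'$ lie in the same dyadic square of side $2^{-j}$. Expanding in Legendre polynomials shows that $S_j$ has norm at most $\ell$ on $L_1$ and $L_\infty$, and that
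\begin{equation}\label{eq:kernel}
|\Gamma_j|\le\ell^44^j,\qquad \int\Gamma_j(z,z')^2dz\le\ell^44^j,\qquad\int|\Gamma_j(z,z')|dz\le\ell^2 .
\end{equation}
We also fix a bounded function $K$ supported in $[-1,1]$ with $\int K=1$ and $\int x^iK(x)dx=0$ for $1\le i<\ell$.

Let $S$ be either $S_j$, with $h=2^{-j}$, or convolution with $h^{-1}K(\cdot/h)$. Then
\begin{equation}\label{eq:approx}
\|(\Id\otimes S)f-f\|_1+\|(S\otimes\Id)f-f\|_1\le Ch^s\|f\|_{B^s_{1,\infty}} .
\end{equation}
Indeed, the left side is at most $C\|f\|_1$, and at most $Ch^\ell\|f\|_{W^\ell_1}$ by Taylor's formula, while $B^s_{1,\infty}=(L_1,W_1^\ell)_{s/\ell,\infty}$ \cite[Section 5.4]{BS}.

\section{Problem Formulation}\label{sec:prob}
We observe $X_0,\dots,X_n$ from a real-valued stationary Markov process. A lag $1\le m\le n/4$ is given, and $N=\lfloor n/(2m)\rfloor$. The pair $(X_0,X_m)$ has a density $f_m$ with marginals $f_0$, and the quantity to be estimated is
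\[
\beta(m)=\tfrac12\|f_m-f_0\otimes f_0\|_1 .
\]
Nothing is assumed about the decay of $\beta(k)$ unless we say so.

\section{Theoretical Results}\label{sec:res}
We give upper bounds in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Both refer to the following condition.

\begin{cond}\label{cond}
For some $s>0$, $q\ge2$ and $\Lambda,M<\infty$ we have $\|f_m\|_{B^s_{1,\infty}}\le\Lambda$ and $\E|X_0|^q\le M$.
\end{cond}

\subsection{Estimators and upper bounds}\label{sec:upper}
Our main estimator has two inputs, the integer $\ell$ and a small number $\kappa>0$. Put
\[
Z_i=(X_{(2i-1)m},X_{2im}),\quad i=1,\dots,N,
\]
and let $N_Q$ be the number of these pairs in $Q$. For $0\le j\le J:=\lceil\log_2N\rceil$ define
\[
\hat f_j(z)=\frac1N\sum_i\Gamma_j(z,Z_i),\qquad \hat\sigma_j(z)=\frac1N\Big(\sum_i\Gamma_j(z,Z_i)^2\Big)^{1/2},
\]
and let $\hat b_j$ be the tensor product of the two marginals of $\hat f_j$.

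Noise biases an absolute value upwards. To correct for this, set $A=\sqrt{2\kappa\log N}$ and
\[
\psi(t)=\frac2\pi\int_0^A\frac{e^{\lambda^2/2}-1}{\lambda^2}\cos(\lambda t)\,d\lambda,\qquad
\Phi(u,v)=|u|-v\,\psi(u/v)\quad(v>0),
\]
with $\Phi(u,0)=|u|$. The estimate at resolution $j$ and its tolerance are
\begin{align*}
T_j&=\frac12\int_{\R^2}\Phi(\hat f_j-\hat b_j,\hat\sigma_j),\\
w_j&=\frac1N\sum_Q\min\Big\{N^{2\kappa}N_Q,\ \frac{\ell^22^j}{A}\sqrt{N_Q}+N^{2\kappa}\big(4^j+\sqrt{2^jN_Q}\big)\Big\}.
\end{align*}
Start at $0$ and, for $j=0,\dots,J$ in turn, move to the nearest point of $[T_j-w_j,T_j+w_j]$. The estimator $\hat\beta_n(m)$ is the final position, truncated to $[0,1]$.

\begin{thm}\label{thm:main}
Suppose that Condition~\ref{cond} holds with $s<\ell$ and $q>2$, and that
\begin{equation}\label{eq:kappa}
0<\kappa\le\frac{q-2}{q+2}\cdot\frac{s}{8(s+1)^2}.
\end{equation}
There is a constant $C=C(s,\Lambda,q,M,\ell,\kappa)$ such that
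\[
\E|\hat\beta_n(m)-\beta(m)|\le C\big((N\log N)^{-\frac s{2s+2}}+\omega_n\big).
\]
Suppose in addition that $\beta(k)\le\eta e^{-\gamma k}$ for $k\ge1$, and let $u>0$. If $n\ge n_0$ and $m\le\log^2n$, then with probability at least $1-n^{-u}$,
\[
|\hat\beta_n(m)-\beta(m)|\le C(N\log N)^{-\frac s{2s+2}}.
\]
Only $n_0$ depends on $\eta,\gamma,u$.
\end{thm}

A single choice of $(\ell,\kappa)$ serves all $s$ in a given compact subset of $(0,\infty)$, all $q\ge q_0>2$, all $\Lambda$ and $M$, and all rates of mixing.

Next, let $K_h(x,y)=h^{-2}K(x/h)K(y/h)$ and consider
\[
\tilde f=\frac1{n-m+1}\sum_{t=0}^{n-m}K_h\big(\cdot-(X_t,X_{t+m})\big),\qquad
\tilde\beta_n(m)=\tfrac12\|\tilde f-\tilde f_0\otimes\tilde f_0\|_1,
\]
where $\tilde f_0$ is the first marginal of $\tilde f$.

\begin{thm}\label{thm:kde}
Suppose that Condition~\ref{cond} holds with $s<\ell$. Let $v_N=1$ if $q>2$ and $v_N=\log N$ if $q=2$, and take $h=(v_N/N)^{1/(2s+2)}$. Then, with $C=C(s,\Lambda,q,M,\ell,K)$,
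\[
\E|\tilde\beta_n(m)-\beta(m)|\le C\big((v_N/N)^{\frac s{2s+2}}+\omega_n\big).
\]
The high-probability statement of Theorem~\ref{thm:main} holds for $\tilde\beta_n(m)$ with the bound $C(v_N/N)^{s/(2s+2)}$.
\end{thm}

\noindent{\it Both theorems are proved in Section~\ref{sec:proofs}.}

\subsection{Minimax rates}\label{sec:lower}
For a sequence $b(k)$, let $\mathcal M(b)$ be the class of stationary Markov processes that satisfy Condition~\ref{cond} and have $\beta(k)\le b(k)$ for all $k\ge1$. Write
\[
\mathcal R_n(b)=\inf_{\hat\beta}\sup_{\mathcal M(b)}\E|\hat\beta-\beta(m)|,
\]
where the infimum is over all estimators based on $X_0,\dots,X_n$.

\begin{thm}\label{thm:lower}
Fix $m\ge1$, $q>2$, $M\ge1$ and $s,\eta,\gamma_0,a>0$, and let $\Lambda$ exceed a constant $\Lambda_0(s,m)$. For all large $n$,
\begin{align*}
\mathcal R_n(\eta e^{-\gamma k})&\asymp(n\log n)^{-\frac s{2s+2}}+(1+\gamma n)^{-\frac12}\quad\text{uniformly in }\gamma\in(0,\gamma_0],\\
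\mathcal R_n(\eta k^{-a})&\asymp(n\log n)^{-\frac s{2s+2}}+n^{-\frac a{1+a}} .
\end{align*}
The estimator of Theorem~\ref{thm:main} attains both rates.
\end{thm}

\begin{prop}\label{prop:density}
In the setting of Theorem~\ref{thm:lower},
\[
\inf_{\hat f_0}\sup_{\mathcal M(\eta k^{-a})}\E\|\hat f_0-f_0\|_1\ge c\,n^{-1/(1+1/a+1/s)} .
\]
If $a<s/(s+1)$, this exceeds $\mathcal R_n(\eta k^{-a})$ by a positive power of $n$.
\end{prop}

\noindent{\it The proofs are in Section~\ref{sec:proofs}.}

\section{Discussion}\label{sec:disc}
At a fixed lag, the error in estimating a mixing coefficient splits into a term governed by smoothness and a term governed by dependence, and an optimal estimator need not know the size of either. The results concern rates. The admissible values of $\kappa$ are small, so we expect the simpler estimator of Theorem~\ref{thm:kde} to be preferable at moderate sample sizes.

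Three questions are not settled here. With exactly two moments, our upper and lower bounds differ by a power of $\log n$. We do not claim that the dependence on $m$ is optimal. Finally, Condition~\ref{cond} constrains only the lag being estimated, and for $m\ge2$ our lower bound uses processes whose pair laws at shorter lags have singular parts. It does not cover the smaller class in which every lag is smooth.

\section{Technical Proofs}\label{sec:proofs}
The upper bounds have two parts. Lemma~\ref{lem:poisson} shows, without any use of mixing, that the pairs behave like a Poisson process with a random intensity $NF$. Lemmas~\ref{lem:reverse}--\ref{lem:average} show that the dependence in $F$ is close to $\beta(m)$, although $F$ may be far from $f_m$.

Both estimators are bounded, so we may assume that $N$ is larger than a suitable constant. Extend the process to $t\in\mathbb Z$ and put $Y_i=X_{im}$, so that $Z_i=(Y_{2i-1},Y_{2i})$. Choose probability densities $p(x,\cdot)$ and $p'(y,\cdot)$ with
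\[
f_m(x,y)=f_0(x)p(x,y)=f_0(y)p'(y,x)\quad\text{a.e.}
\]
Fix an integer $d$ and numbers $H,R$ by
\[
2^d\asymp N^{\frac3{4s+3}},\qquad H=2^d\log N,\qquad R=N^{-\frac{2s}{4s+3}}\log N .
\]
Note that $R$ is polynomially smaller than the rates we are proving. With $P_Q=\int_Qf_m$, the moment condition gives, for $t\ge1/N$,
\begin{equation}\label{eq:tails}
\begin{gathered}
\sum_Q\min(P_Q,t)\le Ct^{\frac q{q+2}},\qquad \sum_Q\min\big(P_Q,\sqrt{tP_Q}\big)\le C\sqrt{t\log N},\\
\sum_Q\sqrt{P_Q}\le C\quad\text{if }q>2 .
\end{gathered}
\end{equation}
For the first bound, split the sum at distance $t^{-1/(q+2)}$ from the origin. The other two follow from Cauchy--Schwarz with weights $(1+\operatorname{dist}(0,Q))^q$. In the second, one first discards the squares beyond distance $N$, which have total mass at most $CN^{-2}$.

We use three known facts about Poisson processes.
\begin{itemize}
\item[(P1)] \cite[Section 4]{PT} Let $\Xi$ be a unit-rate Poisson process on $\R^2\times(0,\infty)$ and $g$ a probability density. Let $e$ be the least $t$ such that the graph of $tg$ meets a point $(z,v)$ of $\Xi$. Then $e$ is standard exponential, $z$ has density $g$, and the other points, lowered by $eg$, form a unit-rate Poisson process. These three objects are independent.
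\item[(P2)] \cite{Wu} Let $\nu$ be a Poisson process of total mass $\lambda_0$, and let $G(\nu)$ change by at most $1$ when a point is added. Then $\Pr(|G(\nu)-\E G(\nu)|>\sqrt{2\lambda_0u}+2u)\le2e^{-u}$ for $u>0$.
\item[(P3)] \cite[Theorem 3.1]{PSTU} Let $\nu$ be Poisson with integrable intensity $\lambda$, let $g$ be bounded, and put $\sigma^2=\int g^2\lambda$. The Wasserstein-1 distance from $\nu(g)$ to $\mathcal N(\int g\lambda,\sigma^2)$ is at most $\sigma^{-2}\int|g|^3\lambda\le\|g\|_\infty$.
\end{itemize}

A \emph{statistic on $Q$} is a function $G$ of a finite point configuration that depends only on the points in $Q$, vanishes on the empty configuration, and changes by at most $1$ when a point is added. Let $\bar G(\lambda)$ be its mean under a Poisson process of intensity $\lambda$. The usual coupling gives $|\bar G(\lambda)-\bar G(\lambda')|\le\int_Q|\lambda-\lambda'|$. A family of statistics on $Q$ has \emph{size} $L$ if it has a subfamily of at most $e^L$ representatives such that every member $G$ has a representative $G_0$ with $|G(\nu)-G_0(\nu)|\le1+\nu(Q)/N$ for all $\nu$. Let $\mu=\sum_i\delta_{Z_i}$. We call $Q$ \emph{heavy} if $NP_Q\ge H$, and \emph{light} otherwise.

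\begin{lem}\label{lem:poisson}
There are probability densities $\tilde p(x,\cdot)\in V_d$ with
\begin{equation}\label{eq:ptilde}
\E\|\tilde p(X_0,\cdot)-p(X_0,\cdot)\|_1\le CR
\end{equation}
and, on an extension of the probability space, i.i.d.\ standard exponential variables $e_1,\dots,e_N$ independent of $(X_t)$, such that
\[
\rho=\frac1N\sum_{i=1}^Ne_i\,\tilde p(Y_{2i-2},\cdot),\qquad F(x,y)=\rho(x)p(x,y)
\]
have the following property. For each $Q$ and each family $\mathcal G$ of statistics on $Q$ of size $L$,
\begin{equation}\label{eq:poisson}
\E\Big(\sup_{G\in\mathcal G}|G(\mu)-\bar G(NF)|-C\sqrt{N_QL}\Big)_+\le N\varepsilon_Q .
\end{equation}
The numbers $\varepsilon_Q\ge\min(P_Q,\sqrt{P_QH/N})$ do not depend on $\mathcal G$, and $\sum_Q\varepsilon_Q\le CR$. In particular, $\E|N_Q-NF(Q)|\le N\varepsilon_Q$, where $F(Q)=\int_QF$.
\end{lem}

\begin{proof}
\emph{The densities $\tilde p$.} If $s\le1$, average $p(x,\cdot)$ over the dyadic intervals of length $2^{-d}$. Since $B^s_{1,\infty}\hookrightarrow B^{2s/3}_{1,\infty}$, inequality \eqref{eq:approx} for piecewise constants bounds the error by $C2^{-2ds/3}\le CR$.

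If $s>1$, write $g=p(x,\cdot)$, and let $u_x$ be equal to $\sum_{j\ge d}\sup_I|S_{j+1}g-S_jg|$ on each such interval $I$. Then $S_dg+u_x\ge g\ge0$ a.e. Normalizing $S_dg+u_x$ gives a density in $V_d$ within $2\|u_x\|_1$ of $g$. Equivalence of norms on polynomials gives $\|u_x\|_1\le C\sum_{j\ge d}2^{j-d}\|S_{j+1}g-S_jg\|_1$. By \eqref{eq:approx},
\[
\E\|u_{X_0}\|_1\le C\sum_{j\ge d}2^{j-d-js}\le C2^{-ds}\le CR .
\]
On the null set where $\|u_x\|_1=\infty$, use any density in $V_d$.

\emph{The coupling.} Draw $Y_0\sim f_0$ and an independent process $\Xi$ as in (P1). At step $i$, apply (P1) to the process left by the previous steps, with the density $\tilde p(Y_{2i-2},x)p(x,y)$. This produces $e_i$ and a point $\tilde Z_i$. Using extra randomness, draw $Z_i$ with density $p(Y_{2i-2},x)p(x,y)$, maximally coupled to $\tilde Z_i$. Then $(Y_0,\dots,Y_{2N})$ has the correct law and is independent of $(e_i)$. Draw the rest of $(X_t)$ from its conditional law given these $Y_i$.

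By construction, $\tilde\mu=\sum_i\delta_{\tilde Z_i}$ is the projection of the points of $\Xi$ on or below the graph of $NF$, and $\E\tilde\mu(Q)=N\E F(Q)$. Let $d_Q$ count the indices for which $Z_i\ne\tilde Z_i$ and at least one of the two lies in $Q$. Set
\[
\varepsilon_Q=C\big(\min(P_Q,\sqrt{P_QH/N})+\E d_Q/N\big).
\]
These numbers sum to at most $CR$, by \eqref{eq:tails} and \eqref{eq:ptilde}. Every statistic satisfies
\begin{equation}\label{eq:trivial}
|G(\mu)-\bar G(NF)|\le N_Q+NF(Q).
\end{equation}
The right side has mean at most $2NP_Q+\E d_Q$, which proves \eqref{eq:poisson} for light squares.

\emph{Heavy squares.} Let $Q=I\times I'$ be heavy. Outside an event of probability $e^{-cN}$ we have $\|\rho\|_1=N^{-1}\sum e_i\le2$. Then $\rho|_I$ lies in a sup-norm ball of radius $C2^d$ in a space of dimension $\ell2^d$. Hence there is a deterministic list of at most $e^{CH}$ brackets $(\rho^-,\rho^+)$, with $0\le\rho^-\le\rho^+\le\rho^-+1/N$, one of which encloses $\rho$ on $I$.

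For each bracket, let $\nu^\pm$ be the projection of the points of $\Xi$ over $Q$ on or below the graph of $N\rho^\pm(x)p(x,y)$. These are Poisson processes, and so is $\nu^+-\nu^-$, whose total mass is at most $1$. Apply (P2) with $u=CH$ to $\nu^-(Q)$ and $(\nu^+-\nu^-)(Q)$, and with $u=L+CH$ to $G_0(\nu^-)$ for every representative $G_0$. With probability at least $1-N^{-2}$, all these inequalities hold for all brackets, and $\|\rho\|_1\le2$.

On this event use the bracket that encloses $\rho$, for which $\nu^-\le\tilde\mu|_Q\le\nu^+$. The inequality for $\nu^-(Q)$ gives
\begin{equation}\label{eq:count}
NF(Q)\le2\nu^-(Q)+CH\le2N_Q+2d_Q+CH .
\end{equation}
Pass from $G$ to $G_0$, from $\mu$ to $\tilde\mu$, and from $\tilde\mu$ to $\nu^-$. This gives
\begin{align*}
|G(\mu)-\bar G(NF)|&\le C\big(d_Q+H+L+\sqrt{NF(Q)(L+H)}\big)\\
&\le C\big(\sqrt{N_QL}+L+\sqrt{N_QH}+H+d_Q\big).
\end{align*}
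The term $L$ may be dropped. If $L\le N_Q$, it is at most $\sqrt{N_QL}$. If $L>N_Q$, use \eqref{eq:trivial}, \eqref{eq:count} and $N_Q\le\sqrt{N_QL}$ instead.

As $Q$ is heavy, $\E\sqrt{N_QH}+H\le2\sqrt{NP_QH}$. By \eqref{eq:trivial} and Cauchy--Schwarz, the exceptional event contributes at most a constant. This proves \eqref{eq:poisson}. The last assertion is the case of the single statistic $\nu\mapsto\nu(Q)$.
\end{proof}

The reversed process $(X_{(2N+1)m-t})_t$ is stationary and Markov, and it satisfies Condition~\ref{cond}. Its pairs are the $Z_i$ with their coordinates exchanged. Lemma~\ref{lem:poisson} therefore also gives
\[
\rho'=\frac1N\sum_{i=1}^Ne_i'\,\tilde p'(Y_{2i+1},\cdot),\qquad F'(x,y)=\rho'(y)p'(y,x),
\]
for which \eqref{eq:poisson} holds with the \emph{same} configuration $\mu$. We take the two extensions to be conditionally independent given $(X_t)$, and enlarge $\varepsilon_Q$ to serve both.

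\begin{lem}\label{lem:reverse}
$\E\|F-F'\|_1\le CR$.
\end{lem}

\begin{proof}
A light square contributes at most $\E(F(Q)+F'(Q))\le4\varepsilon_Q$. The event $\max(\|\rho\|_1,\|\rho'\|_1)>2$ contributes at most $Ce^{-cN}$ in total.

On a heavy square, consider the functions
\[
\chi(x,y)=\one_Q(x,y)\operatorname{sign}\big(g(x)p(x,y)-g'(y)p'(y,x)\big),
\]
where $g$ and $g'$ run through the lower ends of the brackets for $\rho$ and $\rho'$. There are at most $e^{CH}$ of them. Outside the event just mentioned, the choice that corresponds to the enclosing brackets gives $\int_Q|F-F'|\le\int\chi(F-F')+4/N$. Moreover,
\[
N\int\chi(F-F')\le\Big|\mu(\chi)-N\int\chi F\Big|+\Big|\mu(\chi)-N\int\chi F'\Big| .
\]
Apply \eqref{eq:poisson} in both directions to the statistics $\nu\mapsto\nu(\chi)$. The square contributes at most $C(\sqrt{P_QH/N}+\varepsilon_Q)\le C\varepsilon_Q$. Summing over $Q$ completes the proof.
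\end{proof}

The next lemma is the reason that the two costs add. It does not ask for $\E\|\rho-f_0\|_1$ to be small.

\begin{lem}\label{lem:stable}
Let $\rho,\rho'$ be any random non-negative integrable functions. Put $F=\rho(x)p(x,y)$, $F'=\rho'(y)p'(y,x)$ and
\[
B=\tfrac12\|F-\rho\otimes\rho'\|_1 .
\]
Suppose that, for every measurable $\phi:\R\to[0,1]$, each of
\begin{gather*}
\E\|F-F'\|_1,\qquad\|\E\rho-f_0\|_1,\qquad\|\E(\rho\otimes\rho')-f_0\otimes f_0\|_1,\\
\E\Big|\int\phi(\rho-f_0)\Big|,\qquad\E\Big|\int\phi(\rho'-f_0)\Big|,\qquad\E\big|\|\rho\|_1\|\rho'\|_1-1\big|
\end{gather*}
is at most $\delta$. Then $\E|B-\beta(m)|\le11\delta$.
\end{lem}

\begin{proof}
Jensen's inequality gives $\E B\ge\frac12\|\E F-\E(\rho\otimes\rho')\|_1\ge\beta(m)-\delta$. It therefore suffices to prove that $\E(B-\beta(m))_+\le5\delta$.

Let $g=\min(f_m,f_0\otimes f_0)$, so that $\beta(m)=1-\int g$. Put $r=\rho/f_0$, $r'=\rho'/f_0$ and $W=g/(f_0\otimes f_0)\in[0,1]$, each being zero where its denominator vanishes. Then
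\begin{align*}
\min(F,\rho\otimes\rho')&\ge g\,\min(r(x),1)\min(r'(y),1)\\
&\ge g\,\big(1-|r(x)-1|-|r'(y)-1|\big).
\end{align*}
Since $B=\frac12(\|\rho\|_1+\|\rho\|_1\|\rho'\|_1)-\int\min(F,\rho\otimes\rho')$, it follows that
\[
\E(B-\beta(m))_+\le\delta+\E\iint g\,|r(x)-1|+\E\iint g\,|r'(y)-1| .
\]
For fixed $x$, the sign of $r(x)-1$ does not depend on $y$. Hence
\begin{align*}
\int g(x,y)|r(x)-1|\,dy&=\Big|\int g(x,y)(r(x)-1)\,dy\Big|\\
&\le f_0(x)\Big|\int W(x,y)(\rho'-f_0)(y)\,dy\Big|+\int f_m(x,y)|r(x)-r'(y)|\,dy .
\end{align*}
Take expectations and integrate over $x$. The first term gives at most $\delta$, because $W(x,\cdot)$ is deterministic. The second gives at most $\E\|F-F'\|_1\le\delta$. The integral involving $r'$ is bounded by $2\delta$ in the same way.
\end{proof}

\begin{lem}\label{lem:average}
Let $\T\subset\mathbb Z$ be an arithmetic progression of step $v$, with $|\T|\ge N$ and $v|\T|\ge n/2$. For measurable $\phi:\R\to[0,1]$ and $t_0\in\mathbb Z$,
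\[
\E\Big|\frac1{|\T|}\sum_{t\in\T}\phi(X_t)-\E\phi(X_0)\Big|+\frac1{|\T|}\sum_{t\in\T}\beta(|t-t_0|)\le C(N^{-1/2}+\omega_n).
\]
\end{lem}

\begin{proof}
Let $k$ attain the minimum in \eqref{eq:omega}, and put $k'=\lceil k/v\rceil$. By monotonicity,
\[
\Sigma:=\frac1{|\T|}\sum_{i=0}^{k'-1}\beta(vi)\le\frac1N+\frac2n\sum_{j=0}^{k-1}\beta(j).
\]
Thus $\Sigma\le3$ and $\sqrt\Sigma\le N^{-1/2}+2\omega_n$. The second average in the statement is at most $2\Sigma+\beta(k)$.

For the first, cut $\T$ into blocks of $k'$ terms, the last possibly shorter. Blocks of the same parity are at least $k$ apart. By Berbee's coupling \cite{Berbee} they can be replaced by independent copies, each of which differs from its original with probability at most $\beta(k)$. Since $|\operatorname{Cov}(\phi(X_0),\phi(X_t))|\le\beta(t)$, the copies of each parity contribute a variance of at most $2\Sigma$ to the average. The first term is therefore at most $\beta(k)+2\sqrt{2\Sigma}$.
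\end{proof}

We record two consequences. For $\T$ as in Lemma~\ref{lem:average}, let
\[
\rho_\T=\frac1{|\T|}\sum_{t\in\T}p(X_{t-m},\cdot),\qquad\rho'_\T=\frac1{|\T|}\sum_{t\in\T}p'(X_{t+2m},\cdot).
\]
These are densities with mean $f_0$. Markov kernels contract total variation, so
\[
\|\E[p(X_t,\cdot)\otimes p'(X_{t'},\cdot)]-f_0\otimes f_0\|_1\le2\beta(|t-t'|).
\]
By Lemma~\ref{lem:average}, the pair $(\rho_\T,\rho'_\T)$ thus satisfies the last five hypotheses of Lemma~\ref{lem:stable} with $\delta=C(N^{-1/2}+\omega_n)$.

Now take $\T_0=\{m,3m,\dots,(2N-1)m\}$. Given $(X_t)$, the functions $\rho,\rho'$ constructed above are independent. By \eqref{eq:ptilde}, their conditional means are densities within $CR$ of $\rho_{\T_0},\rho'_{\T_0}$ in expected $L_1$ distance. Also, $\int\phi\rho$ and $\int\phi\rho'$ have conditional variance at most $1/N$. Together with Lemma~\ref{lem:reverse}, this verifies all six hypotheses for $(\rho,\rho')$, and we obtain
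\begin{equation}\label{eq:B}
\E|B-\beta(m)|\le C(R+\omega_n).
\end{equation}

Second, let $S$ be as in \eqref{eq:approx}. We have
\[
\|(\Id\otimes S)F-F\|_1=\int\rho(x)\|Sp(x,\cdot)-p(x,\cdot)\|_1dx .
\]
The inner norm is bounded and $\|\E\rho-f_0\|_1\le CR$, so the mean is at most $C(h^s+R)$. The same bound holds for $\|(S\otimes\Id)F'-F'\|_1$, and Lemma~\ref{lem:reverse} transfers it to $F$. Hence
\begin{equation}\label{eq:bias}
\E\|(S\otimes S)F-F\|_1\le C(h^s+R).
\end{equation}

Two further lemmas deal with the bias correction and with deviations.

\begin{lem}\label{lem:Phi}
Let $A\ge1$. The function $\Phi$ is positively homogeneous and $3N^\kappa$-Lipschitz in each argument. If $\nu$ is a Poisson process with integrable intensity $\lambda$, and $b$ is a fixed integrable function, then
\begin{multline*}
\Big|\E\int_Q\Phi\big(\nu(\Gamma_j(z,\cdot))-b(z),\,\nu(\Gamma_j(z,\cdot)^2)^{1/2}\big)dz-\int_Q|\bS_j\lambda-b|\Big|\\
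\le\frac{\ell^22^j}A\Big(\int_Q\lambda\Big)^{1/2}+CN^\kappa4^j .
\end{multline*}
\end{lem}

\begin{proof}
The functions $(e^{x^2/2}-1)/x$ and $(e^{x^2/2}-1)/x^2$ are increasing, and $e^{A^2/2}=N^\kappa$. Hence $|\psi|,|\psi'|\le N^\kappa$, and an integration by parts gives $|t\psi'(t)|\le2N^\kappa$. This proves the Lipschitz bounds.

Let $\xi$ be standard Gaussian. From $|t|=\frac2\pi\int_0^\infty(1-\cos xt)x^{-2}dx$ and $\E\cos x(t+\xi)=e^{-x^2/2}\cos xt$ we get
\[
\E\Phi(t+\xi,1)-|t|=\frac2\pi\int_A^\infty\frac{1-e^{-x^2/2}}{x^2}\cos(xt)\,dx .
\]
So $|\E\Phi(u+\sigma\xi,\sigma)-|u||\le\sigma/A$ for all $u\in\R$ and $\sigma\ge0$.

Fix $z$, and put $g=\Gamma_j(z,\cdot)$ and $\sigma(z)^2=\int g^2\lambda$. If $\sigma(z)>0$, then
\[
\E|\nu(g^2)^{1/2}-\sigma(z)|\le\frac{(\int g^4\lambda)^{1/2}}{\sigma(z)}\le\|g\|_\infty .
\]
With (P3) and the Lipschitz bounds, the error at $z$ is at most $\sigma(z)/A+6N^\kappa\|g\|_\infty$. It is zero if $\sigma(z)=0$. Integrate over $Q$, using Cauchy--Schwarz and \eqref{eq:kernel}.
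\end{proof}

\begin{lem}\label{lem:conc}
Suppose that $U=U(X_0,\dots,X_n)$ changes by at most $\delta$ when one argument is changed. For $r\ge2$ and $k\ge1$,
\[
(\E|U-\E U|^r)^{1/r}\le C_r\,\delta\sqrt n\,\big(k+n\beta(k)^{1/r}\big).
\]
\end{lem}

\begin{proof}
Let $\Delta_i=\E[U|X_0,\dots,X_i]-\E[U|X_0,\dots,X_{i-1}]$. Setting the arguments numbered $i,\dots,i+k-1$ to zero changes $U$ by at most $k\delta$. After this change, the two conditional expectations integrate the same function of $X_{i+k}$, whose oscillation is at most $n\delta$. They do so against $P^k(X_i,\cdot)$ and $P^{k+1}(X_{i-1},\cdot)$, the latter being replaced by $P_0$ if $i=0$. The total variation distance from either measure to $P_0$ is at most $1$ and has mean at most $\beta(k)$. So $\|\Delta_i\|_{L_r}\le2\delta(k+n\beta(k)^{1/r})$. The claim follows from Burkholder's inequality $\|\sum\Delta_i\|_{L_r}\le C_r(\sum\|\Delta_i\|_{L_r}^2)^{1/2}$.
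\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We compare every $T_j$ with the random variable $B$ of \eqref{eq:B}, which does not depend on $j$.

\emph{One resolution.} Let
\[
E_{j,Q}=\Big|\int_Q\Phi(\hat f_j-\hat b_j,\hat\sigma_j)-\int_Q|\bS_jF-\hat b_j|\Big|,
\]
and let $D_{j,Q}$ be the sum of the $L_1$ norms of the two marginals of $(\hat f_j-\bS_jF)\one_Q$. The first marginal of $F$ is $\rho$, and the second marginal of $F'$ is $\rho'$. Since $\|\hat f_j\|_1\le\ell^2$, on the event $\|\rho\|_1\le2$ we have
\[
\|\hat b_j-\rho\otimes\rho'\|_1\le C\Big(\sum_QD_{j,Q}+\|\bS_jF-F\|_1+\|F-F'\|_1\Big).
\]
The complementary event contributes at most $Ce^{-cN}$ to the mean of the left side. By \eqref{eq:bias} and Lemma~\ref{lem:reverse},
\begin{equation}\label{eq:split}
|T_j-B|\le\sum_Q(E_{j,Q}+CD_{j,Q})+\xi_j,\qquad\xi_j\ge0,\quad\E\xi_j\le C(2^{-js}+R).
\end{equation}

We apply Lemma~\ref{lem:poisson} to two families on $Q$. The first consists of the integrals of $\Phi$ in Lemma~\ref{lem:Phi} with $b=Nb_1\otimes b_2$, where $b_1,b_2\in V_j$ have $L_1$ norm at most $\ell^2$. After we subtract the value at the empty configuration and divide by $6\ell^2N^\kappa$, these are statistics on $Q$, by \eqref{eq:kernel}. The second consists of the statistics $\nu\mapsto\nu(\phi\one_Q)$, where $\phi\in V_j$ is a function of either coordinate and $|\phi|\le1$.

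On $Q$, each family is indexed by bounded sets in normed spaces of dimension at most $2\ell2^j$. Nets of mesh $c/N$, in $L_1$ and in $L_\infty$ respectively, show that both have size $C2^j\log N$. The supremum over the first family covers the data-dependent choice $b=N\hat b_j$. The second controls $D_{j,Q}$ by duality, since $S_j$ is self-adjoint and bounded on $L_\infty$. Using Lemma~\ref{lem:Phi} and
\[
2^j\sqrt{NF(Q)}\le2^j\sqrt{N_Q}+4^j+|NF(Q)-N_Q|,
\]
we obtain
\[
N(E_{j,Q}+CD_{j,Q})\le\frac{\ell^22^j}A\sqrt{N_Q}+CN^\kappa\big(4^j+\sqrt{2^jN_Q\log N}+\zeta_{j,Q}\big),
\]
where $\zeta_{j,Q}\ge|NF(Q)-N_Q|$ and $\E\zeta_{j,Q}\le3N\varepsilon_Q$.

The triangle inequality, $|\psi|\le N^\kappa$ and \eqref{eq:kernel} also bound the left side by
\[
CN^\kappa(N_Q+NF(Q))\le CN^\kappa(2N_Q+\zeta_{j,Q}).
\]
For large $N$ we have $CN^\kappa\sqrt{\log N}\le N^{2\kappa}$. So the smaller of the two bounds exceeds the summand in the definition of $w_j$ by at most $CN^\kappa\zeta_{j,Q}$. By \eqref{eq:split},
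\begin{equation}\label{eq:one}
x_j:=(|T_j-B|-w_j)_+\quad\text{satisfies}\quad\E x_j\le C(2^{-js}+N^\kappa R).
\end{equation}

\emph{Combining the resolutions.} Let $\epsilon=(N\log N)^{-s/(2s+2)}$ and choose $j^\star\le J$ with $2^{-j^\star s}\asymp\epsilon$. The distance from $B$ to the $j$th interval is $x_j$. After step $j^\star$ our position is within $2w_{j^\star}+x_{j^\star}$ of $B$. Projections are contractions, so each later step $j$ increases this distance by at most $x_j$. By \eqref{eq:B} and \eqref{eq:one},
\[
\E|\hat\beta_n(m)-\beta(m)|\le2\E w_{j^\star}+C(\epsilon+N^\kappa R\log N+\omega_n).
\]
Jensen's inequality and \eqref{eq:tails} give
\[
\E w_{j^\star}\le C\Big(\frac{2^{j^\star}}{\sqrt{N\log N}}+N^{2\kappa}\Big(\frac{4^{j^\star}}N\Big)^{\frac q{q+2}}+N^{2\kappa}\sqrt{\frac{2^{j^\star}}N}\Big).
\]
The first term has order $\epsilon$. Up to logarithms, the other two terms and $N^\kappa R\log N$ are equal to $\epsilon$ times $N$ to the respective powers
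\[
2\kappa-\frac{q-2}{q+2}\cdot\frac s{2s+2},\qquad2\kappa-\frac1{4s+4},\qquad\kappa-\frac{2s}{(4s+3)(4s+4)} .
\]
All three are negative by \eqref{eq:kappa}. This proves the bound in expectation.

\emph{High probability.} Changing one observation changes $\hat f_j$, $\hat b_j$ and $\hat\sigma_j$ by at most $C/N$ in $L_1$, and hence $T_j$ by at most $CN^{\kappa-1}$. Each summand of $w_j$ is a concave increasing function of $N_Q$ lying between $0$ and $N^{2\kappa}N_Q$, so $w_j$ changes by at most $2N^{2\kappa-1}$. The output of the successive projections moves by no more than the largest movement of an endpoint. Thus Lemma~\ref{lem:conc} applies with $\delta=CN^{2\kappa-1}$.

Assume geometric mixing and $m\le\log^2n$, and take $k=\lceil\log^2n\rceil$. For each $r$ and all large $n$, the $L_r$ norm of $\hat\beta_n(m)-\E\hat\beta_n(m)$ is at most
\[
C_rn^{2\kappa-1/2}\log^4n\le\epsilon\,n^{-1/(4s+4)} .
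\]
Also $\omega_n=\mathcal O(n^{-1/2})=o(\epsilon)$. Markov's inequality with $r\ge(4s+4)u$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kde}]
Let $\T=\{0,\dots,2mN-1\}$, and form $F_\T,F'_\T,B_\T$ from $(\rho_\T,\rho_\T')$ as in Lemma~\ref{lem:stable}. Conditioning on $(X_t)$ in Lemma~\ref{lem:reverse} and using \eqref{eq:ptilde} gives $\E\|F_{\T_0}-F'_{\T_0}\|_1\le CR$. The set $\T$ is a disjoint union of $2m$ translates of $\T_0$, so stationarity and convexity give the same bound for $\T$. Hence \eqref{eq:B} and \eqref{eq:bias} hold for $B_\T$ and $F_\T$, with the same proofs.

Let $\check f$ be the kernel estimate based on the pairs with $t\in\T$. Then $\|\check f-\tilde f\|_1\le C/N$. Given the process up to time $t-m$, the pair $(X_t,X_{t+m})$ has density $p(X_{t-m},x)p(x,y)$. Grouping $t$ by its residue modulo $2m$ therefore expresses $\check f(z)-K_h*F_\T(z)$ as an average of $2m$ means, each of $N$ martingale differences. It follows that
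\[
\E|\check f(z)-K_h*F_\T(z)|\le\min\Big\{2|K_h|*f_m(z),\ \big(K_h^2*f_m(z)/N\big)^{1/2}\Big\}.
\]
The integral of the right side over $Q$ is at most $C\min\{P_Q^*,(P_Q^*/(Nh^2))^{1/2}\}$, where $P_Q^*$ is the $f_m$-mass of $Q$ and its eight neighbours. By \eqref{eq:tails} and \eqref{eq:bias},
\[
\E\|\tilde f-F_\T\|_1+\E\|\tilde f-F'_\T\|_1\le C\Big(\sqrt{\frac{v_N}{Nh^2}}+h^s+R\Big)\le Ch^s .
\]
The two marginals of $\tilde f$ differ by at most $C/N$ in $L_1$. So $\tilde f_0$ is within $Ch^s$ of both $\rho_\T$ and $\rho'_\T$ in expected $L_1$ distance, and $\E|\tilde\beta_n(m)-B_\T|\le Ch^s$. Now use \eqref{eq:B}. The high-probability bound follows as before, from Lemma~\ref{lem:conc} with $\delta=C/n$.
\end{proof}

For the lower bound we need priors of the kind used in \cite{HJM}. We include a short construction.

\begin{lem}\label{lem:priors}
Let $c_0=1/42$. For every integer $L\ge1$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and
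\[
\int|t|\,d\nu_0+\frac{c_0}L\le\int|t|\,d\nu_1\le\frac1L .
\]
\end{lem}

\begin{proof}
Let $v(t)=|t|+1/L$. Suppose that a polynomial $P$ of degree at most $L$ satisfies $|P(t)-|t||\le c_0v(t)$ on $[-1,1]$. Put $P_1(t)=(P(t)-P(0))/t$ and $\delta=1/(10L)$. Then $|P_1(t)-\operatorname{sign}t|\le21c_0=1/2$ for $\delta\le|t|\le1$. Bernstein's inequality gives $|P_1'|\le2L\|P_1\|_\infty$ on $[-\delta,\delta]$. Hence $\|P_1\|_\infty\le3/2+\|P_1\|_\infty/5$, so $\|P_1\|_\infty<2$. This gives $1\le P_1(\delta)-P_1(-\delta)<4/5$, a contradiction.

By the Hahn--Banach theorem in the norm $\|\cdot/v\|_\infty$, there is a signed measure $\sigma$ that annihilates these polynomials and has $\int v\,d|\sigma|=1/L$ and $\int|t|\,d\sigma\ge c_0/L$. Its positive and negative parts have the same mass, which is at most $1/2$. Adding equal atoms at $0$ turns them into $\nu_1$ and $\nu_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
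\emph{Upper bounds.} Under geometric mixing, $k=n$ in \eqref{eq:omega} and the bound $\omega_n\le2$ give $\omega_n\le C(1+\gamma n)^{-1/2}$. Under polynomial mixing with $a<1$, the choice $k=\lceil n^{1/(1+a)}\rceil$ gives $\omega_n\le Cn^{-a/(1+a)}$. For $a\ge1$, the choice $k=n$ gives $\omega_n\le C\sqrt{(\log n)/n}$, which is negligible. Now apply Theorem~\ref{thm:main}.

All the processes below take values in $[0,1)$, so the moment condition holds. Fix a density $\varphi\in C_c^\infty(0,1)$ that equals $1$ on $[1/4,3/4]$.

\emph{The dependence term.} Consider a stationary label in $\{0,1\}$ that at each step is redrawn from Bernoulli$(\alpha)$ with probability $\varrho$, and is otherwise kept. Let $X_t$ be half the sum of the label and an independent variable with density $\varphi$. This process is Markov, $f_m$ is a mixture of four fixed smooth densities, and
\[
\beta(k)=2\alpha(1-\alpha)(1-\varrho)^k .
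\]
For $\alpha\le1/4$, compare the parameters $\alpha$ and $\alpha-\delta$, where $\delta=\frac12\min\{\alpha,\sqrt{\alpha/(1+n\varrho)}\}$. The two values of $\beta(m)$ differ by at least $\delta(1-\varrho)^m$. The sample involves $1+n\varrho$ Bernoulli draws on average, so the Kullback--Leibler divergence is at most $(1+n\varrho)\delta^2/(\alpha(1-\alpha))\le1/3$. Le Cam's two-point bound \cite[Chapter 2]{Tsybakov} shows that the risk is at least $c\delta(1-\varrho)^m$.

In the geometric case take $\alpha=\min(\eta/2,1/4)$ and $\varrho=1-e^{-\gamma}$, which gives $c(1+\gamma n)^{-1/2}$. In the polynomial case take $\varrho=n^{-1/(1+a)}$ and $\alpha=c\varrho^a$. Then $2\alpha e^{-\varrho k}\le\eta k^{-a}$ for small $c$, and the bound is of order $n^{-a/(1+a)}$.

\emph{The smoothness term: construction.} Let $D=\lceil(n\log n)^{1/(2s+2)}\rceil$ and $h=1/(2D)$. Cut $[1/4,3/4)$ into intervals $I_1,\dots,I_D$ of length $h$. Fix a non-zero $g\in C_c^\infty(0,1)$ with $\int g=0$ and $|g|\le1$, and let $g_i$ be its copy on $I_i$ under an affine change of variable. For $\theta\in[-1,1]^{D\times D}$ put $g_\theta=\sum\theta_{ij}\,g_i\otimes g_j$.

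A state is a label $l\in\{0,\dots,m\}$ together with a position $u\in[0,1)$, encoded as $(l+u)/(m+1)$. For a small constant $\alpha$, the transitions are as follows.
\begin{itemize}
\item From $(0,u)$, with probability $\alpha$ go to label $1$ with position density $\varphi+g_\theta(u,\cdot)$. Otherwise go to label $0$ with position density $\varphi$.
\item From $(l,u)$ with $1\le l<m$, go to $(l+1,u)$.
\item From $(m,u)$, go to label $1$ with probability $m\alpha$ and otherwise to label $0$, with position density $\varphi$ in both cases.
\end{itemize}
The labels evolve independently of the positions and of $\theta$. In the stationary law they have probabilities $(1-m\alpha,\alpha,\dots,\alpha)$, and the position is independent with density $\varphi$.

From any state, after $m$ steps the label is $0$ with probability at least $1-2m\alpha$, and the position then has density $\varphi$. Doeblin's bound gives $\beta(k)\le(2m\alpha)^{\lfloor k/m\rfloor}$. Also $\beta(k)\le2m\alpha$ for all $k\ge1$, because on the pair of labels $(0,0)$ both the joint law and the product law dominate $(1-2m\alpha)\varphi\otimes\varphi$. Thus $\beta(k)\le(2m\alpha)^{k/(2m)}$. For small $\alpha$ this is below both $\eta e^{-\gamma_0k}$ and $\eta k^{-a}$.

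Unless the labels at times $0,\dots,m$ are $0,1,\dots,m$, some step draws a fresh position from $\varphi$. In that case the positions at times $0$ and $m$ are conditionally independent, with density $\varphi$. The exceptional path is the only one from label $0$ to label $m$. Its probability $(1-m\alpha)\alpha$ is exactly the product of the stationary probabilities of these labels. Therefore
\begin{equation}\label{eq:betatheta}
\beta_\theta(m)=\beta_0(m)+\tfrac12(1-m\alpha)\alpha\,\|g\|_1^2\,h^2\sum_{i,j}|\theta_{ij}| .
\end{equation}
At $\theta=0$, the density $f_m$ is a mixture of finitely many fixed smooth densities. Since $\|g_i\otimes g_j\|_{B^s_{1,\infty}}\le Ch^{2-s}$, a suitable $\Lambda_0(s,m)$ satisfies
\begin{equation}\label{eq:normtheta}
\|f_m\|_{B^s_{1,\infty}}\le\Lambda_0-1+Ch^{2-s}\sum_{i,j}|\theta_{ij}| .
\end{equation}

Let $L=\lceil3\log_2n\rceil$ and $\tau=c_1Lh^s$, with $c_1$ small. Under prior $\iota\in\{0,1\}$, let the variables $\theta_{ij}/\tau$ be i.i.d.\ with the law $\nu_\iota$ of Lemma~\ref{lem:priors}. By Chebyshev's inequality, with probability $1-o(1)$ the average of their absolute values is within $c_0/(4L)$ of its mean. On these two events, \eqref{eq:normtheta} is at most $\Lambda_0$, and the values \eqref{eq:betatheta} under the two priors are separated by $c\tau/L\asymp h^s$. It remains to show that the two mixture laws of the sample are at total variation distance $o(1)$. Conditioning the priors on these events and applying Le Cam's bound then gives a risk of at least $ch^s\asymp(n\log n)^{-s/(2s+2)}$.

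\emph{The smoothness term: indistinguishability.} We change the prior of one coordinate $\theta_{ij}$ at a time. Fix the other coordinates, and let $\E_0$ refer to $\theta_{ij}=0$. The likelihood ratio of $\theta_{ij}=z$ is the polynomial
\[
\mathcal L(z)=\prod_{t=1}^n\big(1+z\chi(X_{t-1},X_t)\big)=\sum_ka_kz^k,
\]
where $\chi((0,u),(1,v))=g_i(u)g_j(v)$, and $\chi=0$ for other pairs of labels.

For complex $z$, define the positive operator
\[
\mathcal K\phi(x)=\E_0\big[|1+z\chi(x,X_1)|^2\phi(X_1)\,\big|\,X_0=x\big],
\]
and let $E=\{0\}\times I_i$. As $\chi(x,X_1)$ has conditional mean zero, $\mathcal K1\le V:=1+|z|^2h\one_E$. As $\chi$ vanishes on transitions into $E$, we have $\mathcal K\one_E\le h$. Therefore $\mathcal KV\le(1+|z|^2h^2)V$, and
\[
\E_0|\mathcal L(z)|^2\le\E_0\,\mathcal K^nV(X_0)\le(1+|z|^2h^2)^{n+1}.
\]
For $|z|=2\tau$ and small $c_1$ this is at most $n^2$, because $n\tau^2h^2\le Cc_1^2\log n$. Cauchy's formula gives $\E_0|a_k|\le n(2\tau)^{-k}$. The first $L$ moments of the priors agree, so changing this coordinate costs at most $\sum_{k>L}\tau^k\E_0|a_k|\le n2^{-L}\le n^{-2}$ in total variation. There are $D^2=o(n)$ coordinates, and the proof is complete.
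\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Let $D=\lceil n^{1/(s+s/a+1)}\rceil$, $\varrho=D^{-s/a}$ and $\epsilon=cD^{-s}$. Use labels $0,1,\dots,D$ with stationary law $(1-\epsilon,\epsilon/D,\dots,\epsilon/D)$, redrawn from this law with probability $\varrho$ at each step. Given the labels, the observations are independent. Label $0$ emits from $\varphi$ rescaled to $[0,1/2)$. Cut $[1/2,1)$ into $D$ equal intervals. Label $i\ge1$ emits from $\varphi$ rescaled to the left or right half of the $i$th interval, according to an unknown bit.

The observation determines the label, so the process is Markov. It satisfies $\beta(k)\le2\epsilon e^{-\varrho k}$ and $\|f_m\|_{B^s_{1,\infty}}\le\Lambda_0-1+C\epsilon D^s$, with $\Lambda_0$ enlarged if necessary. For small $c$ it therefore belongs to $\mathcal M(\eta k^{-a})$.

Label $i$ occurs in the sample with probability at most $(1+n\varrho)\epsilon/D\le2c\le1/2$. Flipping the $i$th bit thus changes the law of the sample by at most $1/2$ in total variation, while it changes $f_0$ by $2\epsilon/D$ in $L_1$ on the $i$th interval. Assouad's lemma \cite[Chapter 2]{Tsybakov} gives a risk of order at least $\epsilon\asymp n^{-1/(1+1/a+1/s)}$. Finally, $1+1/a+1/s>\max(2+2/s,\,1+1/a)$ exactly when $a<s/(s+1)$.
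\end{proof}

\end{document}
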